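\documentclass[pra,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Av}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{An elementary proof of the quantum channel merging theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entropy of a quantum channel extends the von Neumann entropy from states to
processes. Gour and Wilde showed that it equals the optimal rate of entanglement
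gain in quantum channel merging, where the receiver hands his output to the
environment by local operations and free forward classical communication, without
knowing the input. Their proof draws on one-shot state merging, the post-selection
technique, smooth and R\'enyi conditional entropies, and the multiplicativity of
completely bounded norms. Here we give a self-contained proof, for every
finite-dimensional channel, that needs none of these. The first-order condition of
a single-letter maximization lets us truncate the tensor power of the channel's
isometry with a small error in operator norm. A measurement built from random
phases then merges the truncated isometry, and one second-moment inequality
certifies it for all inputs at once. The error decays exponentially at every rate
below the entropy. Above the entropy, a count of Schmidt coefficients shows that
the error tends to one, however much entanglement is borrowed. The same truncation
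gives the asymptotic equipartition property for the smoothed min-entropy of a
channel.
\end{abstract}
\maketitle

\section{Introduction}

The conditional entropy of a bipartite quantum state can be negative. Horodecki,
Oppenheim, and Winter explained this fact through state merging \cite{HOW07}: the
conditional entropy is the rate of entanglement needed to move one share of the
state to the holder of the other share, and a negative value means that
entanglement is left over. Gour and Wilde carried this picture from states to
channels \cite{GW21}. They started from the following quantity, which was also
proposed by Yuan \cite{Yuan19} and which coincides with the completely bounded
entropy of \cite{DJKR06}. In it, $D(\rho\Vert\sigma)\equiv
\Tr\{\rho[\log_2\rho-\log_2\sigma]\}$ is the relative entropy, and
$\cR(X)\equiv\Tr\{X\}I_B/|B|$ is the completely randomizing channel.

\begin{definition}[Channel entropy \cite{GW21}]\label{def:entropy}
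For a quantum channel $\cN_{A\to B}$, set
\begin{equation}
H(\cN)\equiv\log_2|B|-\sup_{\psi_{RA}}D(\cN(\psi_{RA})\Vert\cR(\psi_{RA})),
\end{equation}
where $\psi_{RA}$ ranges over pure states of the input and a reference system.
\end{definition}

By purification and data processing, mixed inputs would give the same supremum.
The main theorem of \cite{GW21} says that $H(\cN)$ is the best rate at which
entanglement can be gained while the channel's output is merged with its
environment. The difficulty is that a single protocol has to succeed on every
input to $n$ uses of the channel, including inputs entangled across the uses.

The achievability proof in \cite{GW21} applies one-shot state merging
\cite{DBWR14} to a de Finetti state, symmetrizes the protocol, and extends it to
all inputs by post-selection \cite{CKR09}. It then bounds a smooth min-entropy by a
conditional R\'enyi entropy, reduces the latter to one channel use through the
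multiplicativity theorem of Devetak, Junge, King, and Ruskai \cite{DJKR06}, and
lets the R\'enyi order tend to one. The converse uses the asymptotic continuity of
the entanglement of formation \cite{Winter16} and the additivity of $H(\cN)$.

We know of no other published proof for this task, but later work offers
replacements for some of the steps. Cao, Jain, and Tomamichel showed, for channel
simulation, that a minimax theorem can take the place of post-selection
\cite{CJT24}. That route retains a one-shot coding theorem for states, smooth
entropies, and R\'enyi additivity. Baghali Khanian, Leung, and Smith gave a new
proof of the multiplicativity theorem from permutation symmetry \cite{KLS26}.

The aim of this paper is to remove all of these steps. We work with the isometry
$V_{A\to BE}$ that extends the channel, and achievability comes down to two
observations:

\begin{enumerate}
\item An isometry $W_{A\to BE}$ with $\Tr_B\{WW^\dag\}\le\kappa I_E$ can be merged
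with error $\sqrt{\kappa L/K}$, where $K$ and $L$ are the Schmidt ranks of the
maximally entangled states consumed and produced. The protocol is explicit. Its
analysis is an operator inequality, so no input state has to be singled out.

\item The isometry $V^{\otimes n}$ is exponentially close in operator norm to such
a $W$, with $\kappa\approx2^{-nH(\cN)}$. The reason is that the first-order
condition of a suitable maximization over one channel use is an operator
inequality, and this inequality passes to tensor powers. No additivity theorem is
needed.
\end{enumerate}

Apart from linear algebra, calculus, and basic properties of trace distance and
fidelity, we use only the weak law of large numbers, and only for converse bounds.

The paper is arranged as follows. Section~\ref{sec:entropy} fixes notation and
rewrites the entropy in terms of the complementary channel.
Section~\ref{sec:merging} describes the task and states the theorem, which is
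proved in Section~\ref{sec:proof}. Section~\ref{sec:aep} derives the asymptotic
equipartition property of \cite{GW21} from the second observation above, and
Section~\ref{sec:concl} concludes.

\textit{Note on related work}---Several of our tools have a history. Merging by a
random measurement, analyzed through a second moment, is the method of
\cite{HOW07}. Random codes with independent entries appear in \cite{HSW08}, and our
decoder is a transpose-channel recovery \cite{BK02}. A decoupling bound in terms of
the min-entropy of a channel is given in \cite{BDCAD25}.
Proposition~\ref{prop:weights} is a noncommutative form of the weights in Schur's
test. The stationarity condition behind it is the one that drives Boyd's power
method \cite{Boyd74}, which was extended to completely positive maps in
\cite{SC22}. The link between $p\to p$ norms of the complementary channel and
completely bounded norms is due to \cite{DJKR06,Jen06}. Cutting along the
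polynomially many eigenspaces of a tensor power follows Hayashi \cite{Hay02}, and a
Schur--Weyl decomposition of $V^{\otimes n}$ serves a similar purpose in
\cite{BDHSW14}.

Closest to our second observation are the recent operator-norm approximations of
dilations for general pairs of channels \cite{Gour26,GJL26,WY26}. In particular,
the qualitative content of Proposition~\ref{prop:truncation} can be deduced from
Theorem~2.2 of Gao, Ji, and Liu \cite{GJL26} together with the additivity of
$H(\cN)$. Their proof uses semi-definite duality and an iterated tensor expansion,
while the case needed here admits a direct construction. Finally, our converse is
the Schmidt-rank argument familiar from entanglement concentration \cite{LP01}, and
the strong converse for state merging is already known (see
\cite{Sharma14,BCRT26}). What we contribute is the achievability argument. None of
the results cited in this note is assumed below.

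\section{Representation of the entropy of a channel}\label{sec:entropy}

All systems are finite dimensional, $\Vert\cdot\Vert$ is the operator norm,
$|X|\equiv\sqrt{X^\dag X}$ for an operator $X$, and
$H(\rho)\equiv-\Tr\{\rho\log_2\rho\}$. We suppress identity operators on systems
that are not acted upon. Fix a channel $\cN_{A\to B}$ and any isometry
$V_{A\to BE}$ with $\cN(X)=\Tr_E\{VXV^\dag\}$. The complementary channel and its
adjoint are
\begin{equation}
\cC(X)\equiv\Tr_B\{VXV^\dag\},\quad \cC^\dag(Y)=V^\dag(I_B\otimes Y)V.
\end{equation}

Let $\psi_{RA}$ be pure, with marginal $\rho$ on $A$. Since $V|\psi\rangle$ is a
pure state of $RBE$, its marginals on $RB$ and $R$ have entropies $H(\cC(\rho))$
and $H(\rho)$, respectively. Therefore
\begin{equation}
D(\cN(\psi)\Vert\psi_R\otimes I_B/|B|)=\log_2|B|-H(\cC(\rho))+H(\rho),
\end{equation}
and Definition~\ref{def:entropy} takes the known form \cite{DJKR06,GW21}
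\begin{equation}\label{eq:gain}
H(\cN)=\min_{\rho_A}\left[H(\cC(\rho))-H(\rho)\right].
\end{equation}
This is the only fact about $H(\cN)$ that we use.

\section{Quantum channel merging}\label{sec:merging}

A source prepares a state $\psi_{RA^n}$ and applies $V_n\equiv V^{\otimes n}$. Bob
receives $B^n$ and Eve receives $E^n$. They also share a maximally entangled state
$|\Phi^K\rangle\equiv K^{-1/2}\sum_{k=1}^K|k\rangle_{B_0}|k\rangle_{E_0}$. They
perform a one-way LOCC channel $\cP$, which means that Bob applies an instrument
and announces the outcome, and Eve then applies a channel depending on it. At the
end, Bob holds a system $B_1$, and Eve holds $E_1$ along with copies of the systems
$B^n$ and $E^n$. We call $\cP$ an $(n,K,L,\varepsilon)$ protocol if
\begin{equation}\label{eq:error}
\tfrac12\left\Vert\cP(V_n\psi V_n^\dag\otimes\Phi^K_{B_0E_0})
-V_n\psi V_n^\dag\otimes\Phi^L_{B_1E_1}\right\Vert_1\le\varepsilon
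\end{equation}
for every $R$ and every $\psi_{RA^n}$, where in the second term both outputs of
$V_n$ are with Eve. By convexity it is enough to consider pure $\psi$. The gain of
the protocol is $\log_2(L/K)$, and it may be negative.

\begin{definition}[Merging capacity \cite{GW21}]
Call a real number $r$ achievable if, given $\varepsilon\in(0,1]$ and $\delta>0$,
there are $(n,K,L,\varepsilon)$ protocols with $\log_2(L/K)\ge n(r-\delta)$ for all
large $n$. The supremum of the achievable numbers is denoted by $C_M(\cN)$.
\end{definition}

\begin{theorem}\label{thm:main}
Every finite-dimensional quantum channel $\cN$ satisfies
\begin{equation}
C_M(\cN)=H(\cN).
\end{equation}
More precisely, the following hold for each $\delta>0$.
\begin{enumerate}
\item For all $n,K,L\in\mathbb{N}$ with $\log_2(L/K)\le n[H(\cN)-\delta]$, there is
an $(n,K,L,\varepsilon)$ protocol with
\begin{equation}\label{eq:explicit}
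\varepsilon\le(n+1)^{|A|/2}
\left[2\cdot2^{-n\delta/4}+4\cdot2^{-n\delta^2/(96|E|)}\right].
\end{equation}
\item There is a sequence $\nu_n\to0$, depending only on $\cN$ and $\delta$, such
that every $(n,K,L,\varepsilon)$ protocol with $\log_2(L/K)\ge n[H(\cN)+\delta]$
has $\varepsilon\ge1-\nu_n$.
\end{enumerate}
\end{theorem}

The equality is the theorem of Gour and Wilde. Since the two items cover all pairs
$(K,L)$, it does not matter how $2^{n(r-\delta)}$ is rounded to a ratio of
integers.

\section{Proof of the merging theorem}\label{sec:proof}

\subsection{Converse bound}

For the converse, one product input is enough.

\begin{proposition}\label{prop:converse}
The second item of Theorem~\ref{thm:main} holds, even if $\cP$ may be any two-way
LOCC channel.
\end{proposition}

\begin{proof}
Let $\rho$ attain the minimum in \eqref{eq:gain}, let $\sigma\equiv\cC(\rho)$, and
take the input $\psi^{\otimes n}$, with $\psi_{RA}$ a purification of $\rho$. Count
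$R^n$ as part of Bob's side. Write $|a\rangle$ for the initial state and
$|b\rangle$ for the target state in \eqref{eq:error}. Eve's marginal of $|a\rangle$
is $\sigma^{\otimes n}\otimes I/K$. Bob's marginal of $|b\rangle$ is
$\psi_R^{\otimes n}\otimes I/L$, and $H(\psi_R)=H(\rho)$.

Form $|a'\rangle$ by projecting $E^n$ onto the eigenvalues of $\sigma^{\otimes n}$
that are at least $2^{-n[H(\sigma)+\delta/3]}$ and normalizing. Form $|b'\rangle$
by projecting $R^n$ onto the eigenvalues of $\psi_R^{\otimes n}$ that are at most
$2^{-n[H(\rho)-\delta/3]}$ and normalizing. By the law of large numbers, both
projections succeed with probability at least $1-\mu_n$, where $\mu_n\to0$ does not
depend on $K$ or $L$. We may take $n$ so large that $\mu_n<1$. Each state thus
moves by at most $\sqrt{\mu_n}$ in normalized trace distance. The Schmidt rank of
$|a'\rangle$ is at most $s$, and the eigenvalues of Bob's marginal of $|b'\rangle$
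are at most $t$, where
\begin{equation}
s\equiv K2^{n[H(\sigma)+\delta/3]},\qquad
t\equiv\frac{2^{-n[H(\rho)-\delta/3]}}{L(1-\mu_n)}.
\end{equation}

An LOCC channel has Kraus operators of product form, so $\cP(a')$ is a mixture of
unit vectors $|\phi\rangle$ of Schmidt rank at most $s$. Each of these is fixed by
a projection $P$ on Bob's side of rank at most $s$, which gives
$|\langle b'|\phi\rangle|^2\le\langle b'|P|b'\rangle\le st$. Hence
\begin{align}
\varepsilon&\ge\tfrac12\Vert\cP(a')-b'\Vert_1-2\sqrt{\mu_n}\\
&\ge1-st-2\sqrt{\mu_n}\\
&\ge1-\frac{2^{-n\delta/3}}{1-\mu_n}-2\sqrt{\mu_n}.
\end{align}
The first line is the triangle inequality, the second comes from testing with the
projection onto $|b'\rangle$, and the third uses $H(\sigma)-H(\rho)=H(\cN)$ and the
assumption on $L/K$.
\end{proof}

\begin{remark}
The converse in \cite{GW21} bounds $(1-\sqrt\varepsilon)\log_2L-\log_2K$, which
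controls the rate when $\log_2L=O(n)$. Proposition~\ref{prop:converse} places no
condition on the individual sizes of $K$ and $L$.
\end{remark}

\subsection{Achievability bound}

\subsubsection{Merging a single isometry}

We first treat one use of an arbitrary isometry.

\begin{proposition}\label{prop:oneshot}
Let $W_{A\to BE}$ be an isometry with $\Tr_B\{WW^\dag\}\le\kappa I_E$, and let
$K,L\in\mathbb{N}$. Then there is a $(1,K,L,\sqrt{\kappa L/K})$ protocol for $W$.
\end{proposition}

\begin{proof}
We may assume that $\kappa L/K\le1$. Write $W=\sum_b|b\rangle_B\otimes W_b$, so
that $\sum_bW_b^\dag W_b=I_A$ and $\sum_bW_bW_b^\dag\le\kappa I_E$. Let
$g=(g_{bk\ell})$ be an array with entries in $\{\pm1,\pm i\}$, indexed by
$b\le|B|$, $k\le K$, and $\ell\le L$. Let $\Av$ denote the uniform average over the
$N$ such arrays. Define
\begin{align}
G_g&\equiv\frac1{\sqrt L}\sum_{b,k,\ell}g_{bk\ell}\,
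|\ell\rangle_{B_1}\langle b|_B\langle k|_{B_0},\\
T_g&\equiv\frac1{\sqrt K}\sum_{b,k,\ell}g_{bk\ell}\,
W_b\otimes|k\rangle_{E_0}\langle\ell|_{E_1}.
\end{align}
Since $\Av\,G_g^\dag G_g=I$, the operators $G_g/\sqrt N$ form an instrument. Bob
applies it and announces $g$. For an input $|\psi\rangle_{RA}$, put
$|\xi\rangle\equiv|\psi\rangle_{RA}|\Phi^L\rangle_{B_1E_1}$. Then
\begin{equation}\label{eq:bend}
G_g\left(W|\psi\rangle\otimes|\Phi^K\rangle\right)=T_g|\xi\rangle,
\end{equation}
because both sides equal $(KL)^{-1/2}\sum g_{bk\ell}\,
W_b|\psi\rangle\otimes|k\rangle_{E_0}|\ell\rangle_{B_1}$. In other words, it is as
though the input and the new entanglement had been there all along, and $T_g$ had
acted on Eve's side. She only has to undo it.

Let $T_g=U_g|T_g|$ be the polar decomposition. Eve applies any channel from $EE_0$
to $AE_1$ that has the partial isometry $U_g^\dag$ among its Kraus operators, and
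then she applies $W$ to $A$. We have $U_g^\dag T_g=|T_g|$, and the other Kraus
operators contribute non-negative terms. So the fidelity $F$ between the output and
the target $W|\xi\rangle$ satisfies
\begin{equation}\label{eq:fidelity}
F\ge\Av\,\langle\xi|\,|T_g|\,|\xi\rangle^2
\ge\langle\xi|\,\Av|T_g|\,|\xi\rangle^2 .
\end{equation}

It remains to bound $\Av|T_g|$ from below. Abbreviate $j=(b,k,\ell)$ and
$X_j\equiv K^{-1/2}W_b\otimes|k\rangle\langle\ell|$, so that $T_g=\sum_jg_jX_j$ and
\begin{equation}\label{eq:rowcol}
\sum_jX_j^\dag X_j=I,\qquad\sum_jX_jX_j^\dag\le\frac{\kappa L}{K}I.
\end{equation}
Then $T_g^\dag T_g-I=\sum_{j\ne m}\bar g_jg_mX_j^\dag X_m$ has average zero, and
\begin{align}
\Av\,(T_g^\dag T_g-I)^2&=\sum_{j\ne m}X_j^\dag X_mX_m^\dag X_j\\
&\le\frac{\kappa L}{K}I.
\end{align}
The equality holds because $\Av g_j=\Av g_j^2=0$, so that for $j\ne m$ and
$j'\ne m'$ the average of $\bar g_jg_m\bar g_{j'}g_{m'}$ vanishes unless
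$(j',m')=(m,j)$. The inequality follows by adding the terms with $j=m$ and applying
\eqref{eq:rowcol}.

For $x\ge0$ we have $(x-1)^2\le(x^2-1)^2$, that is, $2x\ge1+x^2-(x^2-1)^2$.
Substituting $|T_g|$ for $x$ and averaging gives
\begin{equation}
\Av|T_g|\ge\left(1-\frac{\kappa L}{2K}\right)I.
\end{equation}
By \eqref{eq:fidelity}, $F\ge1-\kappa L/K$ for every input. The normalized trace
distance is at most $\sqrt{1-F}$, which proves the claim.
\end{proof}

\subsubsection{A single-letter operator inequality}

The next statement brings in the entropy. It concerns only one use of the channel.

\begin{proposition}\label{prop:weights}
For every $\theta>0$, there are a positive definite state $\rho_A$ and a number
$\lambda>0$ such that, with $\sigma\equiv\cC(\rho)$,
\begin{align}
\cC^\dag(\sigma^\theta)&\le\lambda\rho^\theta,\label{eq:weights}\\
\log_2\lambda&\le-\theta H(\cN)+3|E|\theta^2.\label{eq:lambda}
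\end{align}
\end{proposition}

\begin{proof}
Let $\rho$ attain the following maximum over states:
\begin{equation}\label{eq:max}
\lambda\equiv\max_{\tau_A}
\frac{\Tr\{\cC(\tau)^{1+\theta}\}+\theta^2}{\Tr\{\tau^{1+\theta}\}}.
\end{equation}
By homogeneity, the function
\begin{equation}
\lambda\Tr\{X^{1+\theta}\}-\Tr\{\cC(X)^{1+\theta}\}-\theta^2(\Tr X)^{1+\theta}
\end{equation}
is non-negative for all $X\ge0$, and it vanishes at $X=\rho$. Its right derivative
along $X=\rho+tY$ at $t=0$ is therefore non-negative for every $Y\ge0$. Recall that
$\frac{d}{dt}\Tr\{f(X+tY)\}=\Tr\{f'(X+tY)Y\}$ for continuously differentiable $f$,
as one sees for polynomials and then by approximation. This applies to
$f(x)=x^{1+\theta}$ on $[0,\infty)$, whether or not $\rho$ and $\sigma$ are
invertible. As $Y\ge0$ is arbitrary, we obtain
\begin{equation}
\lambda\rho^\theta\ge\cC^\dag(\sigma^\theta)+\theta^2I .
\end{equation}
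This gives both \eqref{eq:weights} and $\rho>0$. For \eqref{eq:lambda}, we have
\begin{align}
\ln\lambda&\le\Tr\{\sigma^{1+\theta}\}+\theta^2-1+\theta H(\rho)\ln2\\
&\le\theta\left[H(\rho)-H(\sigma)\right]\ln2+\theta^2(1+|E|/2).
\end{align}
The first line applies $\ln x\le x-1$ to the numerator in \eqref{eq:max} and
Jensen's inequality to the denominator. The second applies
$q^{1+\theta}\le q+\theta q\ln q+\frac12\theta^2q(\ln q)^2$ and $q(\ln q)^2\le1$ to
each eigenvalue $q\in[0,1]$ of $\sigma$. Now divide by $\ln2$ and use
\eqref{eq:gain}.
\end{proof}

\subsubsection{Truncating the tensor power}

We now use the pair $(\rho,\sigma)$ to discard the part of $V_n$ that makes
$\Tr_{B^n}\{V_nV_n^\dag\}$ large.

\begin{proposition}\label{prop:truncation}
Fix $\delta>0$ and $n\in\mathbb{N}$, and set
\begin{equation}
v\equiv(n+1)^{|A|},\qquad\eta\equiv\sqrt v\,2^{-n\delta^2/(24|E|)}.
\end{equation}
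If $\eta\le1/2$, then there is an isometry $W_{A^n\to B^nE^n}$ such that
$\Vert V_n-W\Vert\le2\eta$ and
\begin{equation}
\Tr_{B^n}\{WW^\dag\}\le4v\,2^{-n[H(\cN)-\delta]}I_{E^n}.
\end{equation}
\end{proposition}

\begin{proof}
Take $\rho$, $\sigma$, and $\lambda$ from Proposition~\ref{prop:weights} with
$\theta=\delta/(6|E|)$, and let a subscript $n$ denote the $n$th tensor power.
Since $0\le X\le Y$ implies $X^{\otimes n}\le Y^{\otimes n}$, we have
\begin{equation}\label{eq:tensor}
\cC_n(\rho_n)=\sigma_n,\qquad
\cC_n^\dag(\sigma_n^\theta)\le\lambda^n\rho_n^\theta .
\end{equation}
Write $\rho_n=\sum_pp\,\Pi_p$, where $p$ runs over the distinct eigenvalues. These
are positive, and there are at most $v$ of them. Put
$\gamma\equiv2^{-n[H(\cN)-\delta]}$, let $Q_p$ project onto the eigenvalues of
$\sigma_n$ that are at most $\gamma p$, and define
\begin{equation}
Z\equiv\sum_pQ_pV_n\Pi_p .
\end{equation}
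The projections $\Pi_p$ are mutually orthogonal and $\Pi_p\le\rho_n/p$, so the
first relation in \eqref{eq:tensor} gives
\begin{align}
\Tr_{B^n}\{ZZ^\dag\}&=\sum_pQ_p\,\cC_n(\Pi_p)\,Q_p\\
&\le\sum_p\frac{Q_p\sigma_nQ_p}{p}\le v\gamma I.\label{eq:flat}
\end{align}
The discarded part is $V_n-Z=\sum_pY_p$, where $Y_p\equiv(I-Q_p)V_n\Pi_p$. Since
$I-Q_p\le(\gamma p)^{-\theta}\sigma_n^\theta$, the second relation in
\eqref{eq:tensor} gives
\begin{align}
Y_p^\dag Y_p&=\Pi_p\,\cC_n^\dag(I-Q_p)\,\Pi_p\\
&\le(\gamma p)^{-\theta}\lambda^n\,\Pi_p\rho_n^\theta\Pi_p
=\gamma^{-\theta}\lambda^n\Pi_p .
\end{align}
We have $Y_pY_{p'}^\dag=0$ for $p\ne p'$, and so by \eqref{eq:lambda},
\begin{equation}
\Vert V_n-Z\Vert^2\le\sum_p\Vert Y_p\Vert^2
\le v\,2^{n[3|E|\theta^2-\theta\delta]}=\eta^2 .
\end{equation}
The singular values of $Z$ therefore lie in $[1-\eta,1+\eta]$. It follows that
$W\equiv Z|Z|^{-1}$ is an isometry with $\Vert W-Z\Vert\le\eta$ and
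$WW^\dag\le4ZZ^\dag$. Together with \eqref{eq:flat}, this finishes the proof.
\end{proof}

\subsection{Combining the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\log_2(L/K)\le n[H(\cN)-\delta]$, and apply
Proposition~\ref{prop:truncation} with $\delta/2$ in place of $\delta$. If
$\eta>1/2$, then the right side of \eqref{eq:explicit} exceeds one and there is
nothing to prove. Otherwise, Proposition~\ref{prop:oneshot} supplies a protocol for
$W$ with error at most $2\sqrt v\,2^{-n\delta/4}$. Run this protocol on $V_n$. The
normalized trace distance of two pure states is at most the Euclidean distance of
their vectors. Hence exchanging $W$ for $V_n$ moves the initial state and the
target state by at most $2\eta$ each, for every input. The error grows by at most
$4\eta$, which gives \eqref{eq:explicit}.

Choosing $K,L$ with $\log_2(L/K)=\lfloor n[H(\cN)-\delta]\rfloor$, for arbitrary
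$\delta>0$, shows that $C_M(\cN)\ge H(\cN)$. Proposition~\ref{prop:converse} gives
the second item, and with it $C_M(\cN)\le H(\cN)$.
\end{proof}

\section{Asymptotic equipartition property}\label{sec:aep}

The min-entropy $H_{\min}(\cN)$ of \cite{GW21} equals $-\log_2\kappa$, where
$\kappa$ is the least number such that
\begin{equation}\label{eq:hmin}
\cN(\psi_{RA})\le\kappa\,\psi_R\otimes I_B
\end{equation}
for all pure $\psi_{RA}$. Every $|\psi\rangle$ has the form $Y_R|\Gamma\rangle$
with $|\Gamma\rangle\equiv\sum_x|x\rangle_R|x\rangle_A$, and so
$\kappa=\Vert\cN(\Gamma)\Vert$. The operators $\cN(\Gamma)$ and $\Tr_B\{VV^\dag\}$
are complementary marginals of the vector $V|\Gamma\rangle$. Thus
\begin{equation}\label{eq:hmin2}
H_{\min}(\cN)=-\log_2\Vert\Tr_B\{VV^\dag\}\Vert .
\end{equation}
The smoothed quantity $H_{\min}^\varepsilon(\cN)$ is the supremum of
$H_{\min}(\widetilde\cN)$ over all channels $\widetilde\cN$ whose output is within
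sine distance $\sqrt{1-F}\le\varepsilon$ of that of $\cN$ on every input
$\psi_{RA}$.

Gour and Wilde proved the lower bound in the next theorem, as well as the upper
bound in the limit $\varepsilon\to0$. The lower bound is now immediate, and the
upper bound for fixed $\varepsilon$ is a standard typicality estimate.

\begin{theorem}\label{thm:aep}
For every finite-dimensional channel $\cN$ and every $\varepsilon\in(0,1)$,
\begin{equation}
\lim_{n\to\infty}\frac1nH_{\min}^\varepsilon(\cN^{\otimes n})=H(\cN).
\end{equation}
\end{theorem}

\begin{proof}
Fix $\delta>0$. For large $n$, take $W$ from Proposition~\ref{prop:truncation} and
set $\widetilde\cN(X)\equiv\Tr_{E^n}\{WXW^\dag\}$. Fidelity does not decrease under
a partial trace, so $\widetilde\cN$ is within sine distance $2\eta\le\varepsilon$
of $\cN^{\otimes n}$. By \eqref{eq:hmin2},
$H_{\min}(\widetilde\cN)\ge n[H(\cN)-\delta]-\log_2(4v)$. This proves the lower
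bound.

For the upper bound, take $\rho$, $\sigma$, and $\psi$ as in the proof of
Proposition~\ref{prop:converse}, and put $\omega_{RB}\equiv\cN(\psi)$, so that
$H(\omega)=H(\sigma)$. Let $P$ project onto the eigenvalues of $\omega^{\otimes n}$
that are at least $2^{-n[H(\sigma)+\delta]}$, and let $Q$ project onto the
eigenvalues of $\psi_R^{\otimes n}$ that are at most $2^{-n[H(\rho)-\delta]}$. Each
of $P$ and $Q$ moves a purification of $\omega^{\otimes n}$ by $o(1)$ in norm, and
hence $\Tr\{QPQ\,\omega^{\otimes n}\}\to1$. If $\widetilde\cN$ is within sine
distance $\varepsilon$ of $\cN^{\otimes n}$ and
$\kappa\equiv2^{-H_{\min}(\widetilde\cN)}$, then
\begin{align}
1-\varepsilon-o(1)&\le\Tr\{QPQ\,\widetilde\cN(\psi^{\otimes n})\}\\
&\le\kappa\Tr\{P\,(Q\psi_R^{\otimes n}Q\otimes I_{B^n})\}\\
&\le\kappa\,2^{n[H(\cN)+2\delta]}.
\end{align}
The first line holds because the sine distance dominates the normalized trace
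distance. The second is \eqref{eq:hmin}, and the third uses
$\Tr P\le2^{n[H(\sigma)+\delta]}$. Taking logarithms and letting $n\to\infty$ and
then $\delta\to0$ completes the proof.
\end{proof}

\section{Conclusion and outlook}\label{sec:concl}

We have proved that the merging capacity of a finite-dimensional channel equals its
entropy, with exponentially small error below that rate and a strong converse above
it. Both parts of the achievability argument are operator inequalities, which is
why arbitrary entangled inputs need no separate treatment.

We have not tried to optimize the exponent in \eqref{eq:explicit} or the length of
Bob's message, which is free in this task. It would be interesting to know whether
the same method can reach the optimal error exponent. Another question is whether a
variant of Proposition~\ref{prop:weights} gives a comparably short proof of the
quantum reverse Shannon theorem \cite{BDHSW14}.

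\end{document}
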